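\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Products of random and deterministic matrices]{Sharp dependence on the inner dimension in Seginer's inequality for products of random and deterministic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai, Su and Wang bounded the moments of the spectral norm of $BA$, with $B$ deterministic and $A$ subexponential, independently of the inner dimension $N$. We determine how much of this independence survives in the sharp form of the estimate when a second deterministic factor is allowed. Let $A$ be an $N\times N$ matrix with i.i.d.\ mean-zero entries. We compare the norm of an $m\times n$ product $BAF^{\top}$ with its natural lower bound, the analogue of the largest row or column length. For $1\le p\le2$, the worst ratio of their $L_p$ norms has order
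\[
\sqrt{\Log\min\{m,n,(2-p)\log N\}},\qquad \Log x=\log\max\{x,e\}.
\]
It is bounded at $p=2$. For fixed $p<2$ and $m,n\ge\log N$, a sparse sign matrix forces a factor $\sqrt{\log\log N}$. We also find the optimal dependence on the subexponential norm, and construct a single law of infinite variance whose products approximate centered Gaussian matrices with independent entries and any variance profile.
\end{abstract}

\maketitle

\section{Introduction}

Many random matrices in statistics and geometry are linear images of a much larger matrix with independent entries. Estimates for them are most useful when they do not involve the size of that larger matrix. This paper locates the point at which such estimates for the spectral norm $\|\cdot\|$ cease to exist. Throughout, $\Log x=\log\max\{x,e\}$.

\subsection{Matrices with independent entries}

The norm of a matrix is at least the Euclidean length of each row and column. Seginer \cite{Seg} proved that for i.i.d.\ mean-zero entries this lower bound gives the order of the expected norm, whatever the law of the entries. The same is true of independent centered Gaussian entries with arbitrary variances, by a theorem of Lata{\l}a, van Handel and Youssef \cite{LHY}. Weighted Rademacher entries need a further term. Its form was conjectured in \cite{LS} and confirmed by Fang \cite{Fang}, and Meller \cite{Mel} extended the result to entries with regularly growing moments.

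\subsection{Products with deterministic matrices}

Let $A$ be an $N\times n$ matrix with independent mean-zero entries, and let $B$ be a non-random $m\times N$ matrix with $\|B\|\le1$. Vershynin \cite{Ver} showed that $\E\|BA\|\le C(\varepsilon)(\sqrt m+\sqrt n)$ if the $(4+\varepsilon)$-th moments of the entries are at most one. Related bounds under moment assumptions appear in \cite{Tik,BvH}. For subexponential entries, Dai, Su and Wang \cite{DSW} obtained
\begin{equation}\label{dsw}
(\E\|BA\|^p)^{1/p}\le C\max_{i,j}\|a_{ij}\|_{\psi_1}(\sqrt m+\sqrt n)\,p,\qquad p\ge1,
\end{equation}
where $\|\xi\|_{\psi_1}=\inf\{t>0:\E e^{|\xi|/t}\le2\}$. The right side does not contain $N$.

Two improvements of \eqref{dsw} follow from known results. The comparison theorem in \cite{DSW}, the Chevet-type inequality of \cite{ALLPT} and concentration for the exponential measure allow one to replace $(\sqrt m+\sqrt n)p$ by $\sqrt m+\sqrt n+p$. They also allow a second contraction on the right of $A$. The resulting bound is attained by symmetric exponential entries, but it can be far from the truth for other laws, such as sparse ones. We ask whether it can be lowered all the way to the trivial lower bound, as in Seginer's theorem, without bringing $N$ back.

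From now on $A=(a_{ij})$ is $N\times N$, and $B$, $F$ are non-random matrices of sizes $m\times N$ and $n\times N$, with columns $B_i$ and $F_j$. Put $W=BAF^{\top}=\sum_{i,j}a_{ij}B_iF_j^{\top}$ and
\[
S=\max\Big\{\Big\|\sum_{i,j}a_{ij}^2\|F_j\|_2^2B_iB_i^{\top}\Big\|,\ \Big\|\sum_{i,j}a_{ij}^2\|B_i\|_2^2F_jF_j^{\top}\Big\|\Big\}^{1/2}.
\]
If $B$ and $F$ are identities, $S$ is the largest row or column length of $A$. For independent mean-zero entries, symmetrization and the Khintchine--Kahane inequality give $(\E S^p)^{1/p}\le C(\E\|W\|^p)^{1/p}$ for all $p\ge1$. So the best estimate one can hope for is
\begin{equation}\label{seg}
(\E\|W\|^p)^{1/p}\le K\,(\E S^p)^{1/p}.
\end{equation}

To compare this with \eqref{dsw}, let the entries be independent copies of $\xi$ and let $\|B\|,\|F\|\le1$. The two sums defining $S$ have means of norm at most $n\E\xi^2$ and $m\E\xi^2$. Their mean square Hilbert--Schmidt deviations are at most $mn\E\xi^4$. Hence $(\E S^2)^{1/2}\le(\E\xi^4)^{1/4}(\sqrt m+\sqrt n)$.

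For $2\le\kappa<\infty$, let $K_p(m,n,N,\kappa)$ be the least $K$ for which \eqref{seg} holds for all $B$, $F$ and all i.i.d.\ mean-zero entries with
\[
\|a_{11}\|_{\psi_1}\le\kappa\,\E|a_{11}|.
\]
For $\kappa=\infty$ we allow every mean-zero law with a finite $p$-th moment. Our main result determines this constant.

\begin{mytheo}\label{main}
For $1\le p\le2$, $2\le\kappa\le\infty$ and all positive integers $m,n,N$,
\[
K_p(m,n,N,\kappa)\asymp\sqrt{\Log\min\big\{m,\ n,\ (2-p)\log\min\{N,\kappa\}\big\}},
\]
with universal constants. The lower bound is attained by symmetric entries with values in $\{-1,0,1\}$.
\end{mytheo}

Thus for $p<2$ no constant in \eqref{seg} serves all dimensions and all bounded laws. At $p=1$, the best constant depending only on $N$ has order $\sqrt{\Log\log N}$, and the best one depending only on $\kappa$ has order $\sqrt{\Log\log\kappa}$. The example needs both deterministic factors; see Remark \ref{both}.

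For arbitrary laws and factors, the best earlier upper bound we know is $C\sqrt{\Log\min\{m,n,N\}}$, from the noncommutative Khintchine inequality \cite{LPP}. We know of no earlier example with i.i.d.\ entries in which the ratio is unbounded.

From the second moment on, the dimensions play no role.

\begin{mytheo}\label{two}
Suppose that the entries of $A$ are independent, with mean zero and a common finite variance. Then \eqref{seg} holds for every $p\ge2$ with $K=C\sqrt p$, where $C$ is universal. The order $\sqrt p$ is optimal.
\end{mytheo}

The law in Theorem \ref{main} changes with $N$. The last result gives one law that violates \eqref{seg} for every constant $K$ and every $1\le p<2$.

\begin{mytheo}\label{univ}
There is a symmetric random variable $\xi$, with $\E|\xi|^p<\infty$ for all $1\le p<2$, that has the following property. For every real $n\times n$ matrix $\sigma=(\sigma_{kl})$ there is a sequence of products $W=BAF^{\top}$, in which the entries of $A$ are independent copies of $\xi$, such that:

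(i) $W$ converges in distribution to $(\sigma_{kl}g_{kl})$, where the $g_{kl}$ are independent standard Gaussian variables;

(ii) for every $1\le p<2$, $S$ converges in $L_p$ to the largest row or column length $\rho(\sigma)$ of $\sigma$.
\end{mytheo}

When $\sigma$ is the identity, $S\to1$ while $\liminf\E\|W\|\ge c\sqrt{\log n}$. The proof borrows the superposition of widely separated scales that produces Doeblin's universal laws \cite[Section XVII.9]{Fel}.

We close the Introduction with a reduction and a sketch of the argument. Multiplying the entries by independent signs leaves $S$ and $\kappa$ unchanged, and changes $(\E\|W\|^p)^{1/p}$ by a factor of at most $2$. So in the upper bounds we may assume that the entries are symmetric.

A sum of sparse signs with $t$ nonzero terms on average has $L_p$ norm about $\min\{t^{1/2},t^{1/p}\}$. When $p<2$ we may choose $\gamma$ strictly between $1/2$ and $1/p$. After division by $t^\gamma$, the sum is then negligible both for very large and for very small $t$. The weight $t^{-\gamma}$ of a rectangular block of $A$ factors into a row weight and a column weight. In this way $B$ and $F$ can suppress all blocks of $A$ except those along a diagonal.

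For the upper bound we group the columns of $B$ and $F$ by length, so that the truncated variances have product form on each pair of groups. We then show that a sum of $M$ such pieces costs a factor of only $\sqrt{\log M}$.

Section 2 collects the tools. Section 3 contains the proofs of the three theorems.

\section{Preliminaries}

\subsection{Notations}
The letters $C,C_0,c$ denote universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The Euclidean and Hilbert--Schmidt norms are $\|\cdot\|_2$ and $\|\cdot\|_{\HS}$. For a random scalar, vector or matrix, $\|\cdot\|_{L_p}$ is the $L_p$ norm of its modulus, Euclidean norm or spectral norm. The $\varepsilon_k$ are independent Rademacher variables, and $\varepsilon_U=\prod_{k\in U}\varepsilon_k$.

For a matrix given as a finite sum $X=\sum_kZ_k$, put
\[
S(X)=\max\Big\{\Big\|\sum_kZ_kZ_k^{\top}\Big\|,\Big\|\sum_kZ_k^{\top}Z_k\Big\|\Big\}^{1/2}.
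\]
This is a norm of the family $(Z_k)$. It does not increase when terms are deleted, and $S(X)\ge\max_k\|Z_k\|$. For $Z_{ij}=a_{ij}B_iF_j^{\top}$ we have $S(W)=S$.

\subsection{Concentration inequalities}

\begin{mylem}\label{rad}
Let $r\ge2$.

(i) \textup{(Bonami \cite{Bon})} If $f$ is a polynomial of degree at most $d$ in $(\varepsilon_k)$ with coefficients in $\mathbb R^n$, then $\|f\|_{L_r}\le(r-1)^{d/2}\|f\|_{L_2}$.

(ii) \textup{(Dilworth and Montgomery-Smith \cite{DM})} If $f=\sum_k\varepsilon_kx_k$ with $x_k\in\mathbb R^n$, then $\|f\|_{L_r}\lesssim\|f\|_{L_1}+\sup_{\|y\|_2=1}\|\langle f,y\rangle\|_{L_r}$.
\end{mylem}

The vector form of (i) follows from the scalar form by the triangle inequality in $L_{r/2}$.

\begin{mylem}[Theorem 2 in \cite{BBLM}]\label{bblm}
Let $f$ be a real function of independent random variables, and let $f_k'$ be its value after the $k$-th variable is replaced by an independent copy. With $\E'$ the expectation over the copies, for $p\ge2$,
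\[
\|(f-\E f)_+\|_{L_p}\le\sqrt{3p}\,\Big\|\Big(\sum_k\E'(f-f'_k)_+^2\Big)^{1/2}\Big\|_{L_p}.
\]
\end{mylem}

\begin{mylem}\label{cher}
Let $G$ be a sum of independent positive semidefinite matrices, each of norm at most $L$. If $T\ge8$, $\|\E G\|\le1/T$ and $\tr\E G\le T$, then $\E\|G\|\le T^{-1/2}+6L$.
\end{mylem}

\begin{proof}
By \cite[Theorem 7.2.1]{Tro}, for every nonzero $H\succeq\E G$ and $\theta>0$,
\[
\E\|G\|\le\frac{e^\theta-1}{\theta}\|H\|+\frac L\theta\log\frac{2\tr H}{\|H\|}.
\]
Obtain $H$ by raising one largest eigenvalue of $\E G$ to $1/T$. Then $2\tr H/\|H\|\le4T^2\le T^3$. Take $\theta=\frac12\log T\ge1$.
\end{proof}

\subsection{Moments and tails}

\begin{mylem}[Hoffmann-J{\o}rgensen; Proposition 6.8 in \cite{LT}]\label{hj}
Let $Z_k$ be independent symmetric random matrices, and let $1\le p\le2$. If $\PP\{\|\sum_kZ_k\|>t\}\le1/72$, then
\[
\E\Big\|\sum_kZ_k\Big\|^p\le18\big(t^p+\E\max_k\|Z_k\|^p\big).
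\]
\end{mylem}

A \emph{$\delta$-sign} takes the values $1$ and $-1$ with probability $\delta/2$ each, and is $0$ otherwise. For $1\le p<2$ set
\begin{equation}\label{gam}
\beta=\frac{2-p}{4p},\qquad\gamma=\frac12+\beta=\frac1p-\beta.
\end{equation}

\begin{mylem}\label{sparse}
Let $Y$ be a sum of independent $\delta$-signs, and let $\nu$ be the number of nonzero terms. If $\E\nu=\mu\theta^d$ with $\mu,\theta\ge1$ and $d\in\mathbb Z$, then
\[
\theta^{-\gamma d}\|Y\|_{L_p}\le\theta^{-\gamma d}\|\sqrt\nu\|_{L_p}\le\mu\,\theta^{-\beta|d|}.
\]
\end{mylem}

\begin{proof}
Since $\E(Y^2\mid\nu)=\nu$, we have $\E|Y|^p\le\E\nu^{p/2}$. For $d\ge0$ use $\E\nu^{p/2}\le(\E\nu)^{p/2}$. For $d<0$ use $\nu^{p/2}\le\nu$, which holds because $\nu$ is an integer.
\end{proof}

\subsection{Rademacher sums of rank-one matrices}

We need a trace estimate, which we prove in full. Trace moments are bounded through multiplication operators on polynomials of low degree in \cite{BKNPW,Mel}. The use of hypercontractivity and a net in a low-dimensional subspace follows Meller \cite{Mel}, who builds on Fang \cite{Fang}. These two papers treat independent entries and group terms by the rows and columns involved. We use decoupling in place of that grouping.

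\begin{mylem}\label{trace}
Let $Y=\sum_k\varepsilon_kH_k$, where the non-random matrices $H_k$ have rank at most one, and let $X$ be the sum of some of these terms. Let $q\ge2$ be an integer, and put
\[
w=\sup_{\|x\|_2=\|y\|_2=1}\|\langle Yy,x\rangle\|_{L_{2q}}.
\]
Then
\[
\E\Big[\|Y\|^{2q-2}\big(\|Y\|-\|Y-X\|\big)_+^2\Big]\le\big(C(S(Y)+w)\big)^{2q-2}\,\E\|X\|_{\HS}^2 .
\]
\end{mylem}

\begin{proof}
Put $\Lambda=S(Y)+w$. Let $f=\sum_{|U|<q}f_U\varepsilon_U$ be a vector-valued polynomial. For a set $I$ of indices define
\[
L_kf=\sum_{U\not\ni k}H_kf_U\,\varepsilon_{U\cup\{k\}},\qquad Y_I^+=\sum_{k\in I}L_k,\qquad Y_I=\sum_{k\in I}\varepsilon_kH_k .
\]
Write $Y^+=\sum_kL_k$. Note that $\sum_k\|L_kf\|_{L_2}^2\le S(Y)^2\|f\|_{L_2}^2$.

We first show that for every orthogonal projection $P$ of rank at most $q$,
\begin{equation}\label{proj}
\|PY_I^+f\|_{L_2}\lesssim\Lambda\|f\|_{L_2}.
\end{equation}
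The unit sphere of the range of $P$ has a $1/2$-net with at most $5^q$ points. By Jensen's inequality and Lemma \ref{rad}(ii),
\[
\|PY_I\|_{L_{2q}}\le\|PY\|_{L_{2q}}\le2\sqrt5\sup_{\|x\|_2=1}\|Y^{\top}x\|_{L_{2q}}\lesssim\Lambda.
\]
By orthogonality it suffices to prove \eqref{proj} for homogeneous $f$. In that case $PY_I^+f$ is a homogeneous component of $PY_If$. H\"older's inequality and Lemma \ref{rad}(i) give
\[
\|PY_If\|_{L_2}\le\|PY_I\|_{L_{2q}}\|f\|_{L_{2q/(q-1)}}\le e\,\|PY_I\|_{L_{2q}}\|f\|_{L_2},
\]
and \eqref{proj} follows.

Now let $\|f\|_{L_2}=1$. Write $f=\sum_{U\subset I}\varepsilon_Uf^U$, where $f^U$ depends only on the signs outside $I$. Then
\[
Y_I^+f=\sum_{U\subset I}\varepsilon_Ug^U,\quad g^U=\sum_{k\in U}H_kf^{U\setminus\{k\}},\qquad Y^+_{I^c}f=\sum_{U\subset I}\varepsilon_UY^+_{I^c}f^U.
\]
The function $g^U$ vanishes if $|U|>q$. Otherwise it takes values in the span of the ranges of $H_k$, $k\in U$, a fixed space of dimension at most $q$. Apply \eqref{proj} to each $f^U$, with $I^c$ and the projection onto this space. The Cauchy--Schwarz inequality yields
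\[
\E\langle Y_I^+f,Y_{I^c}^+f\rangle\lesssim\Lambda\|Y_I^+f\|_{L_2}.
\]
Put $a=\|Y^+f\|_{L_2}$ and $b^2=\sum_k\|L_kf\|_{L_2}^2\le\Lambda^2$. For a uniformly random set $I$, the left side has mean $(a^2-b^2)/4$, and $\|Y_I^+f\|_{L_2}^2$ has mean $(a^2+b^2)/4$. Hence $a^2\le\Lambda^2+C\Lambda(a+\Lambda)$, and so $a\lesssim\Lambda$.

The same bound holds for $(Y^{\top})^+$. Multiplication by $Y$ is the sum of $Y^+$ and the adjoint of $(Y^{\top})^+$, and this adjoint lowers the degree. Therefore multiplication by $Y$, and likewise by $Y^{\top}$, increases the $L_2$ norm of a polynomial of degree less than $q$ by a factor of at most $C\Lambda$. Multiplying the columns of $X^{\top}$ by $Y,Y^{\top},Y,\dots$ in turn, $q-1$ times in all, we obtain
\[
\E\tr\big(X(Y^{\top}Y)^{q-1}X^{\top}\big)\le(C\Lambda)^{2q-2}\,\E\|X\|_{\HS}^2.
\]
Let $y$ be a unit vector with $\|Yy\|_2=\|Y\|$. The trace is at least $\|Y\|^{2q-2}\|Xy\|_2^2$, and $\|Xy\|_2\ge\|Y\|-\|Y-X\|$.
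\end{proof}

Khintchine's inequality gives $w\le\sqrt{2q}\,S(Y)$. With $X=Y$ we recover a form of the noncommutative Khintchine inequality:
\begin{equation}\label{nck}
\E\|Y\|^{2q}\le\big(C\sqrt q\,S(Y)\big)^{2q-2}\sum_k\|H_k\|_{\HS}^2 .
\end{equation}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Sparse sign matrices}

\begin{mytheo}\label{example}
Let $1\le p<2$, let $h\ge1$ be an integer, and put $r=64^h$. If $r\le\min\{m,n\}$ and $r^3\le(2-p)\log\min\{N,\kappa\}$, then $K_p(m,n,N,\kappa)\ge\sqrt h/8$.
\end{mytheo}

\begin{proof}
Take $\beta,\gamma$ from \eqref{gam} and $\theta=\lceil r^{3/\beta}\rceil$. Since $\theta\le r^{4/\beta}$ and $1/\beta\le8/(2-p)$,
\[
\log(2\theta^r)\le2r\log\theta\le\frac{64\,r\log r}{2-p}\le\frac{r^3}{2-p}.
\]
Thus $2\theta^r\le\min\{N,\kappa\}$. Let the entries of $A$ be independent $\delta$-signs with $\delta=2h\theta^{-r}\le1/2$. This law is admissible, because $\|a_{11}\|_{\psi_1}\le2\le\kappa\delta$.

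Choose disjoint sets $I_1,\dots,I_r$ of rows and disjoint sets $J_1,\dots,J_r$ of columns with $|I_k|=\theta^k$ and $|J_l|=\theta^{r-l}$. Put
\[
B_i=\theta^{-\gamma k}e_k\quad(i\in I_k),\qquad F_j=\theta^{\gamma l}e_l\quad(j\in J_l),
\]
and let all other columns be zero. Let $Y_{kl}$ be the sum of the entries of $A$ in $I_k\times J_l$, and let $\nu_{kl}$ be the number of nonzero ones. Then
\[
W_{kl}=\theta^{-\gamma(k-l)}Y_{kl},\qquad\E\nu_{kl}=2h\,\theta^{k-l},
\]
and $S$ is the largest row or column length of the matrix $(\theta^{-\gamma(k-l)}\sqrt{\nu_{kl}})$.

On the diagonal,
\[
\E\max_k\nu_{kk}\le\log\big(r\,\E e^{\nu_{11}}\big)\le h\log64+2h(e-1)\le8h.
\]
Lemma \ref{sparse} controls the other entries, and we get
\[
\|S\|_{L_p}\le\sqrt{8h}+r^2\cdot2h\,\theta^{-\beta}\le\sqrt{8h}+2h/r\le4\sqrt h.
\]
On the other hand, with $t=\theta^r$,
\[
\PP\{Y_{kk}=h\}\ge\binom th\Big(\frac\delta2\Big)^h(1-\delta)^t\ge\Big(\frac{t\delta}{2h}\Big)^he^{-2t\delta}=e^{-4h}\ge\frac1r.
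\]
The $Y_{kk}$ are independent, and $\|W\|\ge\max_k|Y_{kk}|$. Hence $\E\|W\|\ge(1-1/e)h\ge h/2$.
\end{proof}

\subsubsection{Sums with few classes}

Consider a finite sum $X=\sum_k\eta_ku_kv_k^{\top}$, where $u_k,v_k$ are non-random unit vectors and the $\eta_k$ are independent, symmetric and square integrable. For a set $\Gamma$ of indices put
\[
T(\Gamma)=\sum_{k\in\Gamma}\E\eta_k^2,\qquad V(\Gamma)=\Big\|\sum_{k\in\Gamma}(\E\eta_k^2)\,u_ku_k^{\top}\otimes v_kv_k^{\top}\Big\|.
\]
These are the trace and the norm of the covariance operator of the partial sum over $\Gamma$.

\begin{mytheo}\label{classes}
Suppose that $\E S(X)\le1$, and that the indices are partitioned into at most $M$ classes, $M\ge2$, each satisfying $T(\Gamma)V(\Gamma)\le1$. Then
\[
\PP\{\|X\|>C\sqrt{\log M}\}\le1/144.
\]
\end{mytheo}

Steps 2--4 below adapt a familiar scheme for sparse random graphs: small terms are handled by concentration, and large ones by the absence of dense subgraphs. See \cite{FKS,FO}.

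\begin{proof}
Write $\eta_k=\varepsilon_k|\eta_k|$ with signs independent of the moduli, and abbreviate $S=S(X)$. The event $\mathcal E=\{S\le1000\}$ fails with probability at most $1/1000$. Put $T_*=M^{C_0}$, where $C_0$ is a sufficiently large universal constant.

\emph{Step 1: classes of small trace.} Let $X_0$ be the sum over all classes with $T(\Gamma)\le T_*$. Apply \eqref{nck} conditionally on the moduli, with $q=\lceil\log(MT_*)\rceil+1$. This gives
\[
\E\|X_0\|^{2q}\mathbb I_{\mathcal E}\le(C\sqrt q)^{2q-2}MT_*.
\]
By Markov's inequality, $\PP(\mathcal E\cap\{\|X_0\|>C\sqrt{\log M}\})\le1/1000$.

Label the remaining classes $\Gamma_1,\dots,\Gamma_{M'}$ so that $T_s=T(\Gamma_s)$ is nondecreasing. Let $Y_s$ be the sum over $\Gamma_s\cup\dots\cup\Gamma_{M'}$, with $Y_{M'+1}=0$. In Steps 2--4 we fix $s$ and consider only indices in this union. Put
\[
z=\lfloor T_s^{1/40}\rfloor,\qquad q=\lceil\log T_s\rceil+1.
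\]
Since $T_s>T_*$, we have $2q\le z$ and $2MT_s^{-1/4}\le1/2$. Call an index $k$ \emph{large} if $|\eta_k|>1/z$, and \emph{small} otherwise.

\emph{Step 2: small indices.} Let
\[
G=\sum_{k\text{ small}}\eta_k^2\,u_ku_k^{\top}\otimes v_kv_k^{\top}.
\]
By Lemma \ref{cher}, the part of $G$ coming from $\Gamma_{s'}$, $s'\ge s$, has expected norm at most $T_{s'}^{-1/2}+6z^{-2}\le7z^{-2}$. Hence, except with probability $7M/z$,
\begin{equation}\label{small}
\|G\|\le1/z .
\end{equation}

\emph{Step 3: large indices.} Call distinct indices $k,l$ \emph{$u$-neighbors} if $|\langle u_k,u_l\rangle|>z^{-3}$, and define $v$-neighbors in the same way. Give each index in $\Gamma_{s'}$ the weight $\log T_{s'}$. In a sequence of distinct indices, call a term \emph{tied} if it has both a $u$-neighbor and a $v$-neighbor among the earlier terms, and \emph{free} otherwise. A nonempty sequence of length at most $z^3$ is \emph{bad} if its free terms carry at most $1/8$ of its total weight. These notions are non-random.

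We have $\PP\{k\text{ is large}\}\le z^2\E\eta_k^2$. The sum of these probabilities over $k\in\Gamma_{s'}$ is at most $z^2T_{s'}\le T_{s'}^{3/2}$. Given at most $z^3$ earlier terms, the sum over those $k\in\Gamma_{s'}$ that would be tied is at most
\[
\sum_{l,l'\text{ earlier}}z^{14}\sum_{k\in\Gamma_{s'}}(\E\eta_k^2)\langle u_k,u_l\rangle^2\langle v_k,v_{l'}\rangle^2\le z^{20}\,V(\Gamma_{s'})\le T_{s'}^{-1/2}.
\]
For bad sequences of length $t$, fix the class $\Gamma_{s_i}$ of each term and the set of free positions. There are at most $(2M)^t$ choices. Use independence, and sum over the terms from the last to the first. For each choice, the expected number of bad sequences consisting of large indices is at most
\[
\prod_{i\text{ free}}T_{s_i}^{3/2}\prod_{i\text{ tied}}T_{s_i}^{-1/2}\le\prod_{i\le t}T_{s_i}^{-1/4}\le T_s^{-t/4}.
\]
So, except with probability $4MT_s^{-1/4}$, no bad sequence consists of large indices. Let $\mathcal E_s$ be the event that this is the case and \eqref{small} holds. It depends only on the moduli.

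On $\mathcal E_s$, every nonempty set $\mathcal K$ of at most $z^3$ large indices has an element with at most $14$ $u$-neighbors in $\mathcal K$ or at most $14$ $v$-neighbors in $\mathcal K$. Otherwise, in a uniformly random ordering of $\mathcal K$ each element would be free with probability at most $2/16$, and some ordering would be bad.

Remove such elements one at a time, placing them in $\mathcal K_u$ or $\mathcal K_v$ according to the case. Color $\mathcal K_u$ greedily in the reverse order of removal. This uses at most $15$ colors, and no two $u$-neighbors share a color. The Gram matrix of the vectors $u_k$ of one color has norm at most $2$. The same applies to $\mathcal K_v$. Hence $\mathcal K=\mathcal K_u\cup\mathcal K_v$, with
\begin{equation}\label{split}
\Big\|\sum_{k\in\mathcal K_u}u_ku_k^{\top}\Big\|\le30,\qquad\Big\|\sum_{k\in\mathcal K_v}v_kv_k^{\top}\Big\|\le30.
\end{equation}

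\emph{Step 4: weak moments.} Fix moduli in $\mathcal E_s$ and unit vectors $x,y$. Put $t_k=|\eta_k\langle u_k,x\rangle\langle v_k,y\rangle|$. Let $\mathcal K$ consist of the $z^3$ large indices with the greatest values of $|\langle u_k,x\rangle|$, or of all large indices if there are fewer. By \eqref{split} and the Cauchy--Schwarz inequality,
\[
\sum_{k\in\mathcal K}t_k\le2\sqrt{30}\,S\le11S.
\]
The sum of $\langle u_k,x\rangle^2$ over all large indices is at most $z^2S^2$. So every large $k\notin\mathcal K$ has $\langle u_k,x\rangle^2\le S^2/z$. Together with \eqref{small}, this gives $\sum_{k\notin\mathcal K}t_k^2\le(S^4+1)/z$. By Khintchine's inequality and $2q\le z$,
\[
\big(\E_\varepsilon|\langle Y_sy,x\rangle|^{2q}\big)^{1/(2q)}\le11S+S^2+1.
\]

\emph{Step 5: adding the classes.} Apply Lemma \ref{trace} conditionally on the moduli, to $Y_s$ and its partial sum $Y_s-Y_{s+1}$. By Step 4, there is a universal constant $\Lambda$ such that
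\[
\E\Big[\|Y_s\|^{2q-2}\big(\|Y_s\|-\|Y_{s+1}\|\big)_+^2\,\mathbb I_{\mathcal E\cap\mathcal E_s}\Big]\le\Lambda^{2q-2}T_s.
\]
Therefore the inequality
\begin{equation}\label{step}
\|Y_s\|\le\max\{e\Lambda,\ \|Y_{s+1}\|+1/M\}
\end{equation}
fails on a part of $\mathcal E\cap\mathcal E_s$ of probability at most $M^2e^{-(2q-2)}T_s\le M^2/T_s$.

Summed over $s$, the exceptional probabilities in Steps 2, 3 and 5 are at most $CM^3T_*^{-1/40}$. This is below $1/1000$ when $C_0$ is large. If \eqref{step} holds for all $s$, then $\|Y_1\|\le e\Lambda+1$. Since $X=X_0+Y_1$ and $3/1000<1/144$, the theorem follows.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{main}]
Put $R=(2-p)\log\min\{N,\kappa\}$.

\emph{Lower bound.} If $\min\{m,n,R\}\ge64^3$, apply Theorem \ref{example} with the largest $h$ such that $64^{3h}\le\min\{m,n,R\}$. Otherwise it suffices to note that $K_p\ge1$. This follows by taking Rademacher entries and one nonzero column in each of $B$ and $F$.

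\emph{Upper bound.} Let the entries be independent copies of a symmetric variable $\xi$, and put $Z_{ij}=a_{ij}B_iF_j^{\top}$. Since $\sum\|Z_{ij}\|_{\HS}^2\le\min\{m,n\}S^2$, a conditional application of \eqref{nck} gives $K_p\lesssim\sqrt{\Log\min\{m,n\}}$. It remains to prove that $K_p\lesssim\sqrt{\Log R}$.

We may assume that $W$ is not identically zero. Discard the zero columns of $B$ and $F$, and write $B_i=b_iu_i$ and $F_j=f_jv_j$ with $b_i,f_j>0$ and unit vectors $u_i,v_j$. Rescale $\xi$ and $B$ so that $\E|\xi|=1$ and $\|S\|_{L_p}=1/144$. Define
\[
\phi(t)=\min\{t^2,t^p\},\qquad\psi(t)=\E\phi(t|\xi|).
\]
We claim that
\begin{equation}\label{var}
\Big\|\sum_{i,j}\psi(b_if_j)u_iu_i^{\top}\Big\|\le\frac1{36},\qquad\Big\|\sum_{i,j}\psi(b_if_j)v_jv_j^{\top}\Big\|\le\frac1{36}.
\end{equation}
Let $S^{ij}\le S$ be the value of $S$ with $a_{ij}$ replaced by zero. For a unit vector $x$ put
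\[
\Theta=\sum_{i,j}\phi(\|Z_{ij}\|)\langle u_i,x\rangle^2\,\mathbb I_{\{S^{ij}\le1\}}.
\]
If $S\le2$, then $\Theta\le S^2\le2S^p$. If $S>2$ and $S^{ij}\le1$, then $\|Z_{ij}\|>1$, so all other indicators vanish and $\Theta\le S^p$. Thus $\Theta\le2S^p$ always. Now $S^{ij}$ is independent of $a_{ij}$, and $\PP\{S^{ij}\le1\}\ge1/2$. Taking expectations gives
\[
\sum_{i,j}\psi(b_if_j)\langle u_i,x\rangle^2\le4\E S^p\le1/36.
\]
The second bound in \eqref{var} is proved in the same way.

Put $\eta_{ij}=a_{ij}b_if_j\mathbb I_{\{\|Z_{ij}\|\le1\}}$ and $X=\sum\eta_{ij}u_iv_j^{\top}$. Then $\E\eta_{ij}^2\le\psi(b_if_j)$ and $S(X)\le S$. Moreover, $X=W$ on $\{S\le1\}$.

Let $b=\max_ib_i$, $f=\max_jf_j$ and $\lambda=\min\{N,\kappa\}^{-7}$. The indices $i$ with $b_i<\lambda b$ form the \emph{short} group. Group the other indices $i$ by the value of $\lfloor(2-p)\log(b/b_i)\rfloor$. Group the indices $j$ in the same way. The products $I\times J$ of two groups form at most $M=(2+7R)^2$ classes. We check that each satisfies $TV\le1$.

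Suppose first that for some $\alpha>0$,
\begin{equation}\label{prod}
\alpha\le\frac{\psi(b_if_j)}{b_i^2f_j^2}\le e^2\alpha\qquad\text{for all }(i,j)\in I\times J.
\end{equation}
Let $B_I$ and $F_J$ be the corresponding column submatrices. Then
\[
T(I\times J)\le e^2\alpha\|B_I\|_{\HS}^2\|F_J\|_{\HS}^2,\qquad V(I\times J)\le e^2\alpha\|B_I\|^2\|F_J\|^2.
\]
By \eqref{var}, both $\alpha\|B_I\|^2\|F_J\|_{\HS}^2$ and $\alpha\|B_I\|_{\HS}^2\|F_J\|^2$ are at most $1/36$. Hence $TV\le e^4/36^2<1$.

The function $\psi(t)/t^2$ is nonincreasing, and $\psi(t)/t^p$ is nondecreasing. So between two points $t\le t'$, the value of $\psi(t)/t^2$ changes by a factor of at most $(t'/t)^{2-p}$. This proves \eqref{prod} when neither group is short.

If one of the groups is short, then $b_if_j\le\lambda bf$ on $I\times J$, and there are two cases.

When $N\le\kappa$, we have $V\le T\le N^2\lambda^p\psi(bf)\le1$, by \eqref{var}.

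When $\kappa<N$, we use $bf=bf\,\E|\xi|\le\E S\le1$, so that $b_if_j\le\kappa^{-7}$. We have $\E|\xi|^3\le6\kappa^3$, $\E\xi^2\ge1$ and $\kappa\ge2$. Hence for $0<t\le\kappa^{-7}$,
\[
\E\xi^2\ge\frac{\psi(t)}{t^2}\ge\E\xi^2-t\,\E|\xi|^3\ge\frac12\E\xi^2,
\]
and \eqref{prod} holds again.

Theorem \ref{classes} and $\PP\{S>1\}\le1/144$ now give $\PP\{\|W\|>C\sqrt{\log M}\}\le1/72$. By Lemma \ref{hj} and $\max\|Z_{ij}\|\le S$,
\[
\|W\|_{L_p}\lesssim\sqrt{\log M}\lesssim\sqrt{\Log R}.\qedhere
\]
\end{proof}

\begin{myrem}\label{both}
Any example needs columns of many different lengths in both factors. Suppose that the nonzero columns of $F$ have only $M$ distinct lengths, and classify the pairs $(i,j)$ by $f_j$. On each class $\psi(b_if_j)$ depends only on $i$, so \eqref{var} gives $TV\le36^{-2}$. Then \eqref{seg} holds with $K\lesssim\sqrt{\Log M}$, for i.i.d.\ mean-zero entries and $1\le p\le2$.
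\end{myrem}

\subsection{Proof of Theorem \ref{two}}

We may assume that the entries are symmetric with variance one, and that $\E S^2=1$. Jensen's inequality gives $\|B\|\|F\|_{\HS}\le1$ and $\|B\|_{\HS}\|F\|\le1$. Regard all pairs $(i,j)$ as one class. Then
\[
T=\|B\|_{\HS}^2\|F\|_{\HS}^2,\qquad V=\|B\|^2\|F\|^2,\qquad TV\le1.
\]
Theorem \ref{classes} with $M=2$ and Lemma \ref{hj} give $\|W\|_{L_2}\lesssim1$.

Now apply Lemma \ref{bblm} to $f=\|W\|$. If $x,y$ are unit vectors with $f=\langle Wy,x\rangle$, then
\[
\sum_{i,j}\E'(f-f'_{ij})_+^2\le\sum_{i,j}(a_{ij}^2+1)\langle B_i,x\rangle^2\langle F_j,y\rangle^2\le S^2+1.
\]
Since $\|S\|_{L_p}\ge1$, it follows that $\|W\|_{L_p}\lesssim\sqrt p\,\|S\|_{L_p}$.

For optimality, take Rademacher entries, $m=n=1$ and $B=F=N^{-1/2}(1,\dots,1)$. Then $S=1$, while $W$ tends in distribution to a standard Gaussian variable as $N\to\infty$. \qed

\subsection{Proof of Theorem \ref{univ}}

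\subsubsection{One variance profile}
Fix $\sigma$ and $1\le p<2$, and take $\beta,\gamma$ from \eqref{gam}. Let $\theta\ge\mu\ge2$ be integers. For $k,l\le n$, choose disjoint row sets and disjoint column sets with $|I_k|=\theta^{nk}$ and $|J_l|=\theta^l$. Put
\[
B_i=|I_k|^{-\gamma}e_k\quad(i\in I_k),\qquad F_j=|J_l|^{-\gamma}e_l\quad(j\in J_l),
\]
with all other columns zero. The block sizes $t_{kl}=\theta^{nk+l}$ are distinct powers of $\theta$. Let the entries of $A$ be independent copies of
\[
\zeta=\mu^{-1/2}\sum_{k,l}\sigma_{kl}\,t_{kl}^{\gamma}\,\chi_{kl},
\]
where the $\chi_{kl}$ are independent $(\mu/t_{kl})$-signs.

Both $\|W\|$ and $S$ are seminorms of $A$. Consider the part of $A$ that comes from the copies of $\chi_{k'l'}$ in the block $I_k\times J_l$, and write $t_{kl}/t_{k'l'}=\theta^d$. By Lemma \ref{sparse}, both seminorms of this part have $L_p$ norm at most $|\sigma_{k'l'}|\sqrt\mu\,\theta^{-\beta|d|}$. This tends to zero as $\theta\to\infty$, unless $(k',l')=(k,l)$.

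The parts with $(k',l')=(k,l)$ produce the matrix $(\sigma_{kl}Y_{kl}/\sqrt\mu)$, which has independent entries. Here $Y_{kl}$ is a sum of $\nu_{kl}$ random signs, and $\nu_{kl}$ is binomial with mean $\mu$. The value of $S$ for these parts is $\rho\big((\sigma_{kl}\sqrt{\nu_{kl}/\mu})\big)$. Since $\E(\nu_{kl}/\mu-1)^2\le1/\mu$, the central limit theorem applies as $\mu\to\infty$, uniformly in $\theta$.

Thus, given $\tau>0$, we can fix $\mu$ so that two statements hold for all large $\theta$. First, the law of $W$ is within $\tau$ of that of $(\sigma_{kl}g_{kl})$ in the bounded Lipschitz metric. Second, $\|S-\rho(\sigma)\|_{L_p}\le\tau$. In addition, as $\theta\to\infty$,
\begin{equation}\label{vanish}
\|\zeta\|_{L_p}\le\sqrt\mu\sum_{k,l}|\sigma_{kl}|\,t_{kl}^{-\beta}\to0,\qquad\|B\|_{\HS}^2\|F\|_{\HS}^2=\sum_{k,l}t_{kl}^{-2\beta}\to0.
\end{equation}

\subsubsection{All variance profiles}
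List the rational square matrices as $\sigma^{(1)},\sigma^{(2)},\dots$, each appearing infinitely often. At stage $s$, carry out the construction above for $\sigma^{(s)}$, with $p_s=2-1/s$ and $\tau=1/s$. It gives a bounded symmetric variable $\zeta_s$ and matrices $B^{(s)},F^{(s)}$. Put $D_s=\sum_{i,j}\|B_i^{(s)}\|_2\|F_j^{(s)}\|_2$. By \eqref{vanish}, we can choose $\theta$ at each stage so large that
\[
\|B^{(s)}\|_{\HS}\|F^{(s)}\|_{\HS}\sum_{s'<s}\|\zeta_{s'}\|_{L_2}\le2^{-s},\qquad\|\zeta_s\|_{L_{p_s}}\Big(1+\sum_{s'<s}D_{s'}\Big)\le2^{-s}.
\]
Take the $\zeta_s$ independent, and let $\xi=\sum_s\zeta_s$. The series converges in $L_p$ for every $1\le p<2$, and $\xi$ is symmetric.

Now use $B^{(s)}$ and $F^{(s)}$ with entries distributed as $\xi$. For i.i.d.\ mean-zero entries, the $L_2$ norms of $W$ and $S$ are at most $\|a_{11}\|_{L_2}\|B^{(s)}\|_{\HS}\|F^{(s)}\|_{\HS}$. Their $L_p$ norms are at most $\|a_{11}\|_{L_p}D_s$. Apply the first bound to the stages before $s$, and the second to the stages after $s$. It follows that replacing $\zeta_s$ by $\xi$ changes $W$ and $S$ by at most $2^{1-s}$ in $L_{p_s}$.

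Finally, any real $n\times n$ matrix $\sigma$ is the limit of a subsequence of $(\sigma^{(s)})$. Along this subsequence (i) and (ii) hold. \qed

\end{document}
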